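\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\slope}{\mathrm{sl}}

\title{Strongest Tractable Logic Systems and Optimal Proof Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether there is a strongest (most succinct) logic system among those which have a poly-time decidable syntax and allow poly-time reasoning under partial assignments. For model counting, with translations that preserve equivalence, we show that a strongest system exists if and only if there is an optimal propositional proof system. Under the derandomization hypothesis promise-RP $=$ promise-P, the same characterization holds for clausal entailment and for marginals of non-negative weights, and in all three cases also when translations may add atoms. Without this hypothesis we show that none of these systems succinctly represents all Boolean functions whose marginals have small circuits, unless the polynomial hierarchy collapses.
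\end{abstract}

\section{Introduction}

Logic systems are commonly grouped by the complexity of a reasoning problem. In each group one would like to find a \emph{strongest} member, into which all the others can be translated with polynomial overhead. Shen and Zhao \cite{SZ} studied the class NP. They proved that existentially quantified propositional logic is strongest, with respect to the model-equivalent reductions of \cite{ZK}, among the systems with model checking in NP. They also conjectured that no system is strongest if only model existence has to be in NP.

In applications one looks for a model which agrees with some evidence, given as a partial assignment. If this problem is in NP then so is model checking, and the theorem of \cite{SZ} supplies a strongest system. We consider the case where the problem is in P, and we call such systems \emph{tractable}. They are the usual target languages of knowledge compilation \cite{DM,GKPS}. Some examples are:
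\begin{itemize}
\item Horn formulas, 2CNF formulas, and circuits in decomposable negation normal form (DNNF);
\item ordered binary decision diagrams and systems of linear equations modulo 2, where the models agreeing with the evidence can also be counted;
\item decomposable probabilistic circuits, where the probability of the evidence can be computed.
\end{itemize}

Much is known about particular candidates for a strongest system:
\begin{itemize}
\item DNNF is exponentially more succinct than deterministic DNNF (d-DNNF) \cite{BCMS2}, but some 2CNF formulas need DNNF circuits of exponential size \cite{BCMS1}.
\item Uniform arithmetic circuits for multilinear polynomials subsume the common probabilistic models with poly-time marginals. If FP $\neq$ \#P, they still miss some Boolean functions with poly-time marginals \cite{BAVB}. That paper leaves open the possibility of a more expressive model.
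\item Some expressive formats have no efficient syntax check unless P $=$ NP. For instance, it is co-NP-hard to test whether a DNNF circuit is deterministic (cf.\ \cite{FHS}; see \cite{Em} for a probabilistic analogue).
\end{itemize}

Each of these results concerns one candidate, and a better one might always be invented. We deal with all candidates at once. As in \cite{SZ}, the formulas of a system must be recognizable in polynomial time. This condition is essential. Without it, the circuits that happen to answer all queries correctly would trivially form a strongest language. We prove the following.
\begin{itemize}
\item Among the systems with poly-time model counting under evidence, there is a strongest one with respect to poly-size equivalent translations if and only if there is an optimal propositional proof system. No assumption is needed (Theorem \ref{t-count}).
\item If promise-RP $=$ promise-P, the same holds for all tractable systems and for systems of non-negative weights with poly-time marginals. For all three classes it then also holds when translations may add atoms (Theorem \ref{t-main}).
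\item Both results hold for poly-time translations, with ``p-optimal'' in place of ``optimal''.
\item Unless the polynomial hierarchy collapses, no tractable system has poly-size formulas for all Boolean functions whose marginals have poly-size circuits, even with added atoms (Corollary \ref{c-ph}).
\end{itemize}
The existence of optimal proof systems is a long-standing open problem \cite{KP}, and the expected answer is negative \cite{Pu}. In that case every counting system is surpassed by another one. Under the derandomization hypothesis, so is every tractable system.

One direction follows a familiar pattern: optimal proof systems yield complete objects for semantically defined classes \cite{KMT}. Converses are known for some classes of sets and queries, notably for the easy subsets of the tautologies \cite{Sa} and for a particular logic for polynomial time \cite{CF}. Compiled formulas have also served as certificates for model counts \cite{Ca,BNAH}. Our task is to extract a proof from a formula of an \emph{unknown} system, using only its query algorithm. For counting systems a short argument does this. For tractable systems we can ask only whether evidence is consistent, and we need the construction of Theorem \ref{t-gadget}, which is the main technical result.

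Section 2 contains the definitions and two lemmas on proof systems. Section 3 treats counting systems and Section 4 treats tractable systems in general.

\section{Logic System, Reduction and Proof System}

We use the notion of logic system from \cite{SZ}, with truth assignments as interpretations.

\begin{definition}
A logic system $\Sy$ consists of
\begin{itemize}
\item a poly-time decidable set $T$ of strings, called formulas,
\item a number $n(t)$ of atoms for each $t\in T$, computable in unary in polynomial time, and
\item a set $\Mod(t)\subseteq\{0,1\}^{n(t)}$ of models for each $t\in T$.
\end{itemize}
\end{definition}

A \emph{cube} is a partial assignment $z\in\{0,1,*\}^n$. We identify it with the set of its completions. Atoms with the value $*$ are \emph{free} in $z$.

\begin{definition} Let $\Sy$ be a logic system.
\begin{description}
\item (1) $\Sy$ is {\bf tractable} if, given $t\in T$ and a cube $z$, one can decide in polynomial time whether $\Mod(t)\cap z\neq\emptyset$.
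\item (2) $\Sy$ is a {\bf counting system} if $|\Mod(t)\cap z|$ is computable in polynomial time.
\item (3) $\Sy$ is a {\bf weighted system} if each $t$ carries a function $w_t:\{0,1\}^{n(t)}\to\mathbb{Q}_{\geq 0}$ with support $\Mod(t)$, and the marginal $\sum_{v\in z}w_t(v)$ is computable in polynomial time.
\end{description}
\end{definition}

A counting system is a weighted system with weights 0 and 1, and a weighted system is tractable. A formula entails a clause exactly when its models avoid the cube falsifying the clause. So tractability is the same as poly-time clausal entailment.

\medskip\noindent{\bf Example 1.}
\begin{description}
\item (1) The three groups of examples in the introduction are tractable, counting and weighted systems, respectively.
\item (2) A counting system with $T=\{1\}^*$ is called \emph{tally}. It is simply a family of Boolean functions with poly-time marginals. Up to indexing, these are the Boolean members of the class PM of \cite{BAVB}.
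\end{description}

\begin{definition}
Let $\Sy_1,\Sy_2$ be logic systems. A map $f:T_1\to T_2$ is
\begin{itemize}
\item an {\bf equivalent reduction} if $n(f(t))=n(t)$ and $\Mod(f(t))=\Mod(t)$ for all $t\in T_1$;
\item a {\bf weight-preserving reduction} if both systems are weighted and $w_{f(t)}=w_t$ for all $t\in T_1$;
\item a {\bf projective reduction} if $n(f(t))\geq n(t)$ and $\Mod(t)$ is the projection of $\Mod(f(t))$ to the first $n(t)$ atoms, for all $t\in T_1$;
\item a {\bf model-equivalent reduction} \cite{ZK} if there is a poly-time function $g$ such that $g(t,\cdot)$ maps $\Mod(t)$ bijectively onto $\Mod(f(t))$, for all $t\in T_1$.
\end{itemize}
The reduction is poly-time or poly-space if $f$ is computable in polynomial time or space, where the output counts towards the space. A system is {\bf strongest} in a class if it belongs to the class and every member of the class reduces to it.
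\end{definition}

Weight-preserving reductions are equivalent, and equivalent reductions are projective. A model-equivalent reduction is projective whenever $g(t,v)$ extends $v$, as in the usual translation of formulas into CNF with defined atoms. For the first three kinds, a candidate value of $f(t)$ between tractable systems can be checked in polynomial space. Hence a poly-space reduction exists as soon as translations of polynomial size exist. This is the usual notion of succinctness.

\begin{definition}[\cite{CR,KP}]
A proof system is a poly-time function $P$ whose range is the set of propositional tautologies. It is {\bf optimal} if for every proof system $P'$ and every $\pi'$ there is $\pi$ with $P(\pi)=P'(\pi')$, where $|\pi|$ is bounded by a polynomial in $|\pi'|$ that depends only on $P'$. It is {\bf p-optimal} if, for every $P'$, such a $\pi$ can be computed from $\pi'$ in polynomial time.
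\end{definition}

All graphs below are simple, non-empty and without isolated vertices. Their non-3-colourability is co-NP-complete. A poly-time predicate $V(G,w)$ is \emph{sound} if $V(G,w)$ implies that $G$ is not 3-colourable. A \emph{uniform sequence} is a sequence $(G_k)$ of non-3-colourable graphs such that $G_k$ is computable from $1^k$ in polynomial time. The first lemma is a form of the reflection argument of Kraj\'{\i}\v{c}ek and Pudl\'ak \cite{KP}.

\begin{lemma}\label{l-kp}
Let $V$ be sound. Suppose that for every uniform sequence $(G_k)$ there are strings $w_k$ of length polynomial in $k$ with $V(G_k,w_k)$. Then an optimal proof system exists. If, for every uniform sequence, $w_k$ can be computed from $1^k$ in polynomial time, then a p-optimal proof system exists.
\end{lemma}

\begin{proof}
Consider circuits $C$ whose outputs are read as padded codes of formulas. The property that every output of $C$ is a tautology is in co-NP. So we can compute in polynomial time a graph $G(C)$ which is non-3-colourable exactly when $C$ has this property. Let $Q(C,\pi,w)$ be the formula $C(\pi)$ if $\pi$ is an input to $C$ and $V(G(C),w)$ holds. On all other strings let $Q$ output a fixed tautology. By soundness, $Q$ outputs only tautologies.

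Let $P$ be any proof system, and let $C_k$ be the standard circuit computing $P$ on strings of length $k$. Then $(G(C_k))$ is a uniform sequence. Take the corresponding $w_k$. For every $\pi$ of length $k$ we have $Q(C_k,\pi,w_k)=P(\pi)$. Hence $Q$ is a proof system, and both claims follow.
\end{proof}

Next we build systems out of a proof system $P$. Consider circuits $C$ that take a cube as input. There are three cases:
\begin{itemize}
\item In the tractable case $C$ outputs a bit, and $\circ$ denotes $\vee$.
\item In the counting case $C$ outputs a natural number, and $\circ$ denotes $+$.
\item In the weighted case $C$ outputs a fraction $a/(b+1)$ with $a,b\in\mathbb{N}$, and $\circ$ denotes $+$.
\end{itemize}
Call $C$ \emph{consistent} if $C(z)=C(z^0)\circ C(z^1)$ whenever $z^0$ and $z^1$ arise from $z$ by setting one free atom to 0 and to 1. In the counting case we also require $C(v)\leq 1$ for all total assignments $v$. Consistency is in co-NP, so it is expressed by the validity of a poly-time computable formula $\mathrm{Con}(C)$.

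In each case, let $\Sy_P$ be the system whose formulas are the pairs $(C,\pi)$ with $P(\pi)=\mathrm{Con}(C)$. The models are the assignments $v$ with $C(v)>0$, and in the weighted case $v$ has weight $C(v)$. By induction on the number of free atoms, $C(z)$ is the correct answer to the query $z$. Thus $\Sy_P$ is a tractable, counting or weighted system, respectively.

\begin{lemma}\label{l-up}
If $P$ is optimal, then in each case $\Sy_P$ is strongest in its class with respect to poly-space equivalent reductions. In the weighted case the reductions preserve weights. If $P$ is p-optimal, they can be taken poly-time.
\end{lemma}

\begin{proof}
Let $\Sy$ be in the class. From $t\in T$ and the query algorithm of $\Sy$ we compute in polynomial time a circuit $C_t$ answering all queries about $t$. It is consistent. Put $P'(0t)=\mathrm{Con}(C_t)$ for $t\in T$ and $P'(1\pi)=P(\pi)$, and let $P'$ output a fixed tautology elsewhere. Since $T$ is poly-time decidable, $P'$ is a proof system. So $\mathrm{Con}(C_t)$ has a $P$-proof $\pi_t$ of length polynomial in $|t|$, which can be found in polynomial time if $P$ is p-optimal. Take $f(t)=(C_t,\pi_t)$.
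\end{proof}

\section{Counting System}

\begin{theorem}\label{t-count}
The following are equivalent, where reductions are poly-space equivalent reductions.
\begin{description}
\item (1) There is an optimal proof system.
\item (2) There is a strongest counting system.
\item (3) There is a counting system to which every tally counting system reduces.
\end{description}
The same holds for p-optimal proof systems and poly-time equivalent reductions.
\end{theorem}

\begin{proof}
(1) implies (2) by Lemma \ref{l-up}, and (2) trivially implies (3). Let $\Sy$ be as in (3). We split the colouring problem into two easy halves, following Fortune, Hopcroft and Schmidt \cite{FHS}.

Let $G$ have $n$ vertices and $m$ edges. Give each of the $2m$ ends of edges two atoms, which encode a value in $\{0,1,2,3\}$. Let $F_1$ be the set of assignments in which the two ends of every edge have different values from $\{0,1,2\}$. Let $F_2$ be the set of assignments in which all ends at a common vertex have the same value. Then $|F_1|=6^m$ and $|F_2|=4^n$. Moreover, $F_1\cap F_2=\emptyset$ if and only if $G$ is not 3-colourable. Put $U_G=F_1\cup F_2$.

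The complement of $F_1$ is a union of $10m$ cubes, and the complement of $F_2$ is a union of $O(m^2)$ cubes. Their non-empty pairwise intersections form a list of polynomially many cubes whose union is the complement of $U_G$. Hence the following predicate is decidable in polynomial time:
$$V(G,t):\qquad t\in T,\quad n(t)=4m,\quad \Mod(t)\subseteq U_G,\quad |\Mod(t)|=6^m+4^n.$$
If it holds then $|F_1\cup F_2|\geq|F_1|+|F_2|$, so $F_1\cap F_2=\emptyset$. Thus $V$ is sound.

If $G$ is not 3-colourable, then $|U_G\cap z|=|F_1\cap z|+|F_2\cap z|$ for every cube $z$. The first summand is a product over the edges and the second is a product over the vertices, and both are poly-time computable. So for a uniform sequence $(G_k)$, setting $\Mod(1^k)=U_{G_k}$ defines a tally counting system. If $f$ reduces it to $\Sy$, then $V(G_k,f(1^k))$ holds for all $k$. Lemma \ref{l-kp} gives (1), in both versions.
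\end{proof}

A \emph{counting circuit} for $M\subseteq\{0,1\}^n$ is a circuit computing $z\mapsto|M\cap z|$. The next corollary shows that the hard syntax check of d-DNNF cannot be avoided by moving to another counting language, unless NP $=$ co-NP.

\begin{corollary}\label{c-np}
The following are equivalent.
\begin{description}
\item (1) NP $=$ co-NP.
\item (2) In some counting system, every set with a counting circuit of size $s$ is the model set of a formula of size polynomial in $s$.
\item (3) In some counting system, every d-DNNF circuit has an equivalent formula of polynomial size.
\end{description}
\end{corollary}

\begin{proof}
Under (1), some proof system $P$ has poly-size proofs of all tautologies \cite{CR}, and the counting system $\Sy_P$ satisfies (2). Since d-DNNF supports conditioning and model counting in polynomial time \cite{DM}, (2) implies (3).

Assume (3). The sets $F_1$ and $F_2$ have d-DNNF circuits of linear size. If $G$ is not 3-colourable, their disjunction is a d-DNNF circuit for $U_G$. So $G$ is non-3-colourable if and only if $V(G,t)$ holds for some $t$ of polynomial size. This gives (1).
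\end{proof}

It matters that our reductions keep the original atoms. If models may be re-encoded freely, then ranking them, as in \cite{GS}, makes the question trivial.

\begin{proposition}
There is a strongest counting system with respect to poly-time model-equivalent reductions.
\end{proposition}

\begin{proof}
Take as formulas the pairs $(1^n,K)$ with $0\leq K\leq 2^n$, and as models the $n$-bit numbers below $K$. These form a disjoint union of at most $n+1$ cubes, so this is a counting system. For a formula $t$ of any counting system put $f(t)=(1^{n(t)},|\Mod(t)|)$. Let $g(t,v)$ be the number of models of $t$ that precede $v$ lexicographically. It is a sum of at most $n(t)$ counts over cubes.
\end{proof}

\section{Tractable System}

The test in Theorem \ref{t-count} needs exact counts, and it needs each assignment to be counted at most once. It fails for weighted systems, because the sum of the indicator functions of $F_1$ and $F_2$ passes it for every $G$. It fails in the same way if one atom may be added. We now construct sets which are easy to count and which can be tested by consistency queries alone. Let $\F$ be the field with three elements.

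\begin{theorem}\label{t-gadget}
With every graph $G$ one can associate numbers $\nu$ and $L$, a set $M_G\subseteq\{0,1\}^{\nu}$, and, for $\xi,\eta\in\F^L$, assignments $x(\xi)$ and cubes $y(\eta)$ on $\nu$ atoms, with the following properties. The strings $1^\nu$, $1^L$, $x(\xi)$, $y(\eta)$ are computable in polynomial time from $G,\xi,\eta$, and:
\begin{description}
\item (1) There is a poly-time algorithm which on input $(G,z)$ outputs $|M_G\cap z|$ whenever $G$ is not 3-colourable.
\item (2) If $G$ is not 3-colourable, then $x(\xi)\in M_G$ and $y(\eta)\cap M_G=\emptyset$ for all $\xi,\eta$.
\item (3) If $G$ is 3-colourable, there is a permutation $\theta$ of $\F^L$ such that $x(\xi)\in y(\theta(\xi))$ for all $\xi$.
\end{description}
\end{theorem}

The idea is as follows. An assignment $x(\xi)$ encodes a vector $r\in\F^n$ and a cube $y(\eta)$ encodes a vector $s\in\F^n$. The assignment can lie in the cube only if $r-s$ is a proper colouring. Counting the assignments $x(\xi)$ in a cube is therefore hard. We add further assignments with signs, so that in each cube the contributions of all but $n+1$ vectors $r$ cancel. Every negative assignment displays an attempted colouring. If no colouring exists, each attempt has a visible error. All negative assignments then lie in a set which is easy to count, and they can be subtracted from it.

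Three ingredients are classical. Splitting a witness into two random shares, masked by linear functions, is standard in two-prover zero-knowledge proofs \cite{BGKW}. Separating every three objects in some coordinate is the idea of perfect hashing \cite{KM}. The bound $n+1$ is the simplest case of the Sauer--Shelah lemma \cite{Sau}. We prove what is needed of them.

\begin{proof}
Let $G$ have vertices $1,\dots,n$ and $m$ edges. Write each edge as an ordered pair $e=(e^0,e^1)$.

\medskip\noindent\emph{Step 1: cells.}
The first coordinate of a point of $\F^2$ is called its abscissa. A \emph{cell} is a group of 108 atoms $a_{i,\sigma,\tau}$, where $i\in\{0,1\}$ and $\sigma,\tau\in\F^2$ have different abscissae. The 12 atoms with last index $\tau$ form \emph{column} $\tau$. On one cell we define the following.
\begin{itemize}
\item $x_\sigma$ is the assignment in which exactly the atoms of column $\sigma$ are true.
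\item $K^i_\sigma$ is the cube obtained from $x_\sigma$ by freeing the six atoms $a_{i,\sigma,\tau}$, and $N^i_\sigma=K^i_\sigma\setminus\{x_\sigma\}$.
\item For $s,h\in\F$, the cube $y_{s,h}$ leaves free the columns on the line $\{(u,su+h):u\in\F\}$ and sets all other atoms to 0.
\end{itemize}
In a member of $K^i_\sigma$, column $\sigma$ is entirely true and every other column has at most one true atom. Any true atom outside column $\sigma$ has first index $i$. So the sets $\{x_\sigma\}$ and $N^i_\sigma$ are pairwise disjoint. For $u\in\F$ put
$$X_u=\{x_{(u,\rho)}:\rho\in\F\},\qquad N^i_u=\bigcup_{\rho\in\F}N^i_{(u,\rho)},\qquad K_u=X_u\cup N^0_u\cup N^1_u,\qquad N^i=\bigcup_{u\in\F}N^i_u .$$

We have $x_{(u,\rho)}\in y_{s,h}$ if and only if $\rho=su+h$. A member $v$ of $N^0$ has true atoms in two columns with different abscissae. These determine a line, so $v$ lies in at most one cube $y_{s,h}$. Define the \emph{slope} $\slope(v)$ to be this $s$ if there is such a cube, and 0 otherwise.

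For a set $A$ of assignments and $\epsilon\in\{1,-1\}$ let
$$\chi_\epsilon(A)=\sum_{v\in A}\epsilon^{\|v\|},$$
where $\|v\|$ is the number of true atoms of $v$ that belong to cells. Thus $\chi_1(A)=|A|$. We write $\chi$ for $\chi_{-1}$, and call $v$ even or odd according to $\|v\|$. The function $\chi_\epsilon$ is additive on disjoint unions and multiplicative on Cartesian products. Every $x_\sigma$ is even.

\medskip\noindent{\bf Claim 1.} \emph{If a cube $z$ on one cell meets $K_0$, $K_1$ and $K_2$, then $\chi(z\cap N^i_u)=-\chi(z\cap X_u)$ for all $i$ and $u$.}

\smallskip
Fix $i$ and a point $\sigma$ with abscissa $u$. By assumption $z$ meets cubes $K^{i'}_{\sigma'}$ and $K^{i''}_{\tau}$ such that $\sigma,\sigma',\tau$ have three different abscissae. The atom $a_{i,\sigma,\tau}$ is false throughout $K^{i'}_{\sigma'}$ and true throughout $K^{i''}_{\tau}$. Hence it is free in $z$. It is also free in $K^i_\sigma$. Flipping it is a sign-reversing involution on $z\cap K^i_\sigma$, so $\chi(z\cap K^i_\sigma)=0$. Summing over the three points $\sigma$ with abscissa $u$ proves the claim.

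\medskip\noindent\emph{Step 2: rows.}
A \emph{row} consists of $2m+1$ cells. There is an \emph{edge cell} $(e,b)$ for each edge $e$ and each $b\in\{0,1\}$, which is said to belong to the vertex $e^b$. The remaining cell is the \emph{flag}. An assignment to a row whose edge cells all lie in $N^0$ is \emph{coherent} if cells belonging to the same vertex have the same slope. For $u\in\F$ we define two disjoint sets of assignments to a row.
\begin{itemize}
\item $A_u$: all cells lie in $X_u$.
\item $B_u$: all edge cells lie in $N^0_u$; the flag lies in $N^1_u$ if the assignment is coherent, and in $N^0_u$ if it is not.
\end{itemize}
Put $R_u=A_u\cup B_u$. The sets $R_0,R_1,R_2$ are pairwise disjoint.

\medskip\noindent{\bf Claim 2.} \emph{For every cube $z$ on a row, the three numbers $\chi(z\cap R_u)$ are computable in polynomial time, and at least one of them is zero.}

\smallskip
Write $z_c$ for the restriction of $z$ to the cell $c$, and $z_{\rm fl}$ for its restriction to the flag. For $S\subseteq N^0$ put
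$$H_\epsilon(S)=\prod_{c}\chi_\epsilon(z_c\cap S),\qquad
H^{\rm coh}_\epsilon(S)=\prod_{k=1}^{n}\ \sum_{s\in\F}\ \prod_{c\text{ belongs to }k}\chi_\epsilon(\{v\in z_c\cap S:\slope(v)=s\}),$$
where $c$ ranges over the edge cells. Consider the assignments to the edge cells that agree with $z$ and take all their values in $S$. Then $H_\epsilon(S)$ is their $\chi_\epsilon$-sum, and $H^{\rm coh}_\epsilon(S)$ is the $\chi_\epsilon$-sum of the coherent ones. Both are poly-time computable, since a cell has constant size. Now $\chi(z\cap A_u)$ is a product over the cells, and
$$\chi(z\cap B_u)=H^{\rm coh}_{-1}(N^0_u)\,\chi(z_{\rm fl}\cap N^1_u)+\bigl(H_{-1}(N^0_u)-H^{\rm coh}_{-1}(N^0_u)\bigr)\,\chi(z_{\rm fl}\cap N^0_u).$$
This proves computability.

If the restriction of $z$ to some cell misses some $K_u$, then $z\cap R_u=\emptyset$. Otherwise Claim 1 applies to every cell. Both flag factors above then equal $-\chi(z_{\rm fl}\cap X_u)$, and so
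$$\chi(z\cap B_u)=-H_{-1}(N^0_u)\,\chi(z_{\rm fl}\cap X_u)=(-1)^{2m+1}\chi(z\cap A_u).$$
Hence $\chi(z\cap R_u)=0$, and the claim follows.

\medskip\noindent\emph{Step 3: the set $W$.}
The atoms associated with $G$ consist of one row for each pair $(j,l)$ with $1\leq j\leq l\leq n$, together with a \emph{check atom} $c_{e,d}$ for each edge $e$ and each $d\in\F$. Check atoms belong to no cell. Thus $\nu=54(2m+1)n(n+1)+3m$. For $r\in\F^n$ let $W_r$ be the set of assignments such that
\begin{itemize}
\item row $(j,l)$ lies in $R_{r_j+r_l}$, for all $j\leq l$, and
\item $c_{e,d}$ is true exactly when $d=r_{e^0}-r_{e^1}$.
\end{itemize}
Row $(j,j)$ determines $2r_j$ and hence $r_j$. So the sets $W_r$ are pairwise disjoint. Let $W$ be their union.

\medskip\noindent{\bf Claim 3.} \emph{For every cube $z$, the number $\chi(z\cap W)$ is computable in polynomial time.}

\smallskip
Let $z_{jl}$ be the restriction of $z$ to row $(j,l)$. If $z$ contradicts the check atoms of $W_r$, then $\chi(z\cap W_r)=0$. Otherwise
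$$\chi(z\cap W_r)=\prod_{j\leq l}\chi(z_{jl}\cap R_{r_j+r_l}).$$
By Claim 2 this is computable for any given $r$, and we can find values $u_{jl}$ with $\chi(z_{jl}\cap R_{u_{jl}})=0$. Put
$$\Lambda_k=\{r\in\F^k:\ r_j+r_l\neq u_{jl}\ \text{ for all } j\leq l\leq k\}.$$
Only the vectors in $\Lambda_n$ contribute to $\chi(z\cap W)$.

The condition for $(j,j)$ confines $r_j$ to a two-element set $S_j$. So a member of $\Lambda_k$ has at most two extensions in $\Lambda_{k+1}$. Suppose two different members both have two extensions, and let $j$ be a position where they differ. Then $u_{j,k+1}\notin S_j+S_{k+1}$. This is impossible, since the two-element subsets $S_j$ and $u_{j,k+1}-S_{k+1}$ of $\F$ intersect. Therefore $|\Lambda_{k+1}|\leq|\Lambda_k|+1$, and $|\Lambda_k|\leq k+1$ for all $k$. We can list $\Lambda_1,\dots,\Lambda_n$ in turn and add up at most $n+1$ terms. This proves the claim.

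\medskip\noindent\emph{Step 4: the set $Z$.}
Order the rows lexicographically. In a given assignment, call a row \emph{full} if its edge cells lie in $N^0$ and its flag lies in $N^0\cup N^1$. An edge $e$ is \emph{bad} for a full row if $c_{e,d}$ is true, where $d$ is the slope of cell $(e,0)$ minus the slope of cell $(e,1)$ in that row. Let $Z$ be the set of assignments which have a full row, and whose first full row satisfies one of the following:
\begin{description}
\item (a) its flag lies in $N^0$ and it is not coherent;
\item (b) its flag lies in $N^1$ and some edge is bad for it.
\end{description}

\noindent{\bf Claim 4.} \emph{For every cube $z$, the number of odd members of $z\cap Z$ is computable in polynomial time.}

\smallskip
This number is $(\chi_1(z\cap Z)-\chi_{-1}(z\cap Z))/2$. To compute $\chi_\epsilon(z\cap Z)$, split $Z$ according to the position of the first full row. Each part is a Cartesian product with three kinds of factors. In the formulas below, $H_\epsilon$, $H^{\rm coh}_\epsilon$ and $z_{\rm fl}$ refer to the row under consideration.

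A later row $(j,l)$ is unrestricted and contributes $\chi_\epsilon(z_{jl})$. An earlier row $(j,l)$ is not full and contributes
$$\chi_\epsilon(z_{jl})-H_\epsilon(N^0)\,\chi_\epsilon(z_{\rm fl}\cap(N^0\cup N^1)).$$
Let $\gamma$ be the number of assignments to the check atoms that agree with $z$. The first full row and the check atoms together contribute
$$\gamma\bigl(H_\epsilon(N^0)-H^{\rm coh}_\epsilon(N^0)\bigr)\chi_\epsilon(z_{\rm fl}\cap N^0)+\Bigl(\gamma H_\epsilon(N^0)-\prod_e Q_e\Bigr)\chi_\epsilon(z_{\rm fl}\cap N^1).$$
The two summands correspond to (a) and (b). Here $Q_e$ is the $\chi_\epsilon$-sum of the assignments to the two cells and three check atoms of $e$ which agree with $z$, put both cells in $N^0$, and do not make $e$ bad. It involves a constant number of atoms, and different edges involve disjoint atoms. This proves the claim.

\medskip\noindent{\bf Claim 5.} \emph{If $G$ is not 3-colourable, then every odd member of $W$ lies in $Z$.}

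\smallskip
Let $v\in W_r$ be odd. Rows in a set $A_u$ are even and not full, while rows in a set $B_u$ are full. So $v$ has a full row, and its first full row lies in some $B_u$. If that row is not coherent, its flag is in $N^0$ and (a) holds. If it is coherent, its flag is in $N^1$, and its slopes define a vector $s\in\F^n$. Since $r-s$ is not a proper colouring, some edge $e$ has $r_{e^0}-r_{e^1}=s_{e^0}-s_{e^1}$. This edge is bad, so (b) holds. This proves the claim.

\medskip\noindent\emph{Step 5: proof of (1)--(3).}
Define
$$M_G=\{v\in W: v\text{ is even}\}\ \cup\ \{v\in Z\setminus W: v\text{ is odd}\}.$$
If $G$ is not 3-colourable, Claim 5 gives
$$|M_G\cap z|=\chi(z\cap W)+|\{v\in z\cap Z: v\text{ is odd}\}|.$$
By Claims 3 and 4 the right-hand side is poly-time computable. This proves (1).

Let $L$ be $n$ plus the total number of cells. Write $\xi=(r,\rho)$ and $\eta=(s,h)$, where $r,s\in\F^n$, and $\rho$ and $h$ have one entry for each cell of each row. For a cell $c$ in row $(j,l)$ put $u_c=r_j+r_l$. Put $s_c=s_k$ if $c$ belongs to the vertex $k$, and $s_c=0$ if $c$ is a flag.
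\begin{itemize}
\item $x(r,\rho)$ gives each cell $c$ the value $x_{(u_c,\rho_c)}$. It makes $c_{e,d}$ true exactly when $d=r_{e^0}-r_{e^1}$.
\item $y(s,h)$ restricts each cell $c$ to $y_{s_c,h_c}$. It sets $c_{e,d}$ to 0 for $d=s_{e^0}-s_{e^1}$ and leaves the other check atoms free.
\end{itemize}

Clearly $x(r,\rho)$ is an even member of $W_r$, so it lies in $M_G$. Now let $v\in y(s,h)$. In every full row of $v$, each edge cell $c$ has slope $s_c$. So the row is coherent and has no bad edge, and hence $v\notin Z$. If $v\in W_r$, the check atoms give $r_{e^0}-r_{e^1}\neq s_{e^0}-s_{e^1}$ for every edge $e$, so $r-s$ is a proper colouring. Thus if $G$ is not 3-colourable, $v$ lies in neither $W$ nor $Z$. This proves (2).

Finally let $\kappa\in\F^n$ be a proper colouring. Define $\theta(r,\rho)=(s,h)$ by $s=r-\kappa$ and $h_c=\rho_c-s_cu_c$. From $(s,h)$ we can recover first $r$ and then $\rho$, so $\theta$ is a permutation. In each cell $\rho_c=s_cu_c+h_c$, and for each edge $r_{e^0}-r_{e^1}\neq s_{e^0}-s_{e^1}$. Hence $x(r,\rho)\in y(s,h)$. This proves (3).
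\end{proof}

\begin{lemma}\label{l-test}
For every tractable system $\Sy$ there is a probabilistic poly-time test on pairs $(G,t)$ such that:
\begin{description}
\item (1) If $G$ is not 3-colourable, $t\in T$, and the projection of $\Mod(t)$ to the first $\nu$ atoms is $M_G$, then the test always accepts.
\item (2) If $G$ is 3-colourable, then for every string $t$ it accepts with probability at most $1/2$.
\end{description}
\end{lemma}

\begin{proof}
Reject unless $t\in T$ and $n(t)\geq\nu$. Choose $\xi,\eta\in\F^L$ independently and uniformly. Regard $x(\xi)$ and $y(\eta)$ as cubes on $n(t)$ atoms by leaving the additional atoms free. Accept if $\Mod(t)$ meets $x(\xi)$ and does not meet $y(\eta)$. Part (1) follows from Theorem \ref{t-gadget}(2).

Let $G$ be 3-colourable, and let $p$ be the probability that $\Mod(t)$ meets $x(\xi)$. By Theorem \ref{t-gadget}(3), it meets $y(\eta)$ with probability at least $p$. So the test accepts with probability at most $p(1-p)\leq 1/4$.

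To work with random bits, generate each of the $2L$ field elements as a random number of $\lceil\log_2(8L)\rceil$ bits, taken modulo 3. The total statistical error is at most $2L/(8L)=1/4$. This gives (2) and does not affect (1).
\end{proof}

We use the hypothesis promise-RP $=$ promise-P in the following form.
\begin{description}
\item (H) Some deterministic poly-time algorithm accepts every Boolean circuit that is true on all inputs, and rejects every Boolean circuit that is true on at most half of its inputs.
\end{description}
It holds if some language in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ for all large $n$ \cite{IW}.

\begin{theorem}\label{t-main}
Suppose (H). Then the following are equivalent, where all reductions are poly-space.
\begin{description}
\item (1) There is an optimal proof system.
\item (2) There is a strongest tractable system with respect to equivalent reductions.
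\item (3) There is a strongest weighted system with respect to weight-preserving reductions.
\item (4) One (equivalently, each) of the classes of tractable, weighted and counting systems has a strongest member with respect to projective reductions.
\item (5) There is a tractable system to which every tally counting system reduces projectively.
\end{description}
The same holds for p-optimal proof systems and poly-time reductions.
\end{theorem}

\begin{proof}
By Lemma \ref{l-up}, (1) implies (2), (3), and (4) for each class. Each of these implies (5), because the three classes contain all tally counting systems and consist of tractable systems. So far (H) has not been used.

Let $\Sy$ be as in (5). Given $(G,t)$, construct the circuit which maps the random bits of the test in Lemma \ref{l-test} to its outcome. Let $V(G,t)$ hold if the algorithm of (H) accepts this circuit. Then $V$ is a poly-time predicate, and it is sound by Lemma \ref{l-test}(2).

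Let $(G_k)$ be a uniform sequence. By Theorem \ref{t-gadget}(1), setting $\Mod(1^k)=M_{G_k}$ defines a tally counting system. Let $f$ be a projective reduction from it to $\Sy$. By Lemma \ref{l-test}(1), $V(G_k,f(1^k))$ holds for every $k$. Lemma \ref{l-kp} now gives (1), in both versions.
\end{proof}

\begin{corollary}
Suppose there is no optimal proof system.
\begin{description}
\item (1) No counting system is maximal with respect to poly-space equivalent reductions.
\item (2) If also (H) holds, then none of the three classes has a maximal member with respect to poly-space equivalent or projective reductions.
\end{description}
\end{corollary}

\begin{proof}
Let $\Sy$ be in the class in question. By Theorem \ref{t-count} or Theorem \ref{t-main}, some tally counting system does not reduce to $\Sy$. The disjoint union of the two systems is in the same class and is strictly stronger than $\Sy$.
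\end{proof}

The last corollary needs neither (H) nor an assumption on optimal proof systems.

\begin{corollary}\label{c-ph}
Suppose that in some tractable system, every set with a counting circuit of size $s$ is the projection of the model set of a formula of size polynomial in $s$. Then co-NP $\subseteq$ MA, and the polynomial hierarchy collapses.
\end{corollary}

\begin{proof}
If $G$ is not 3-colourable, then $M_G$ has a counting circuit of polynomial size by Theorem \ref{t-gadget}(1). Merlin sends a short formula whose models project to $M_G$, and Arthur runs the test of Lemma \ref{l-test}. So non-3-colourability is in MA. Since MA $\subseteq$ AM, we get co-NP $\subseteq$ AM, which collapses the polynomial hierarchy to its second level \cite{BHZ}.
\end{proof}

The test looks only at supports. So for probabilistic models with a poly-time decidable syntax and poly-time marginals, the obstacle remains if latent variables are allowed and every probability may be wrong by an arbitrary positive factor.

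\section{Conclusion and Future work}

For logic systems with a poly-time decidable syntax, we have shown that a strongest counting system under equivalent reductions exists exactly when an optimal proof system exists. Under (H) the same is true for tractable and weighted systems, and for reductions that add atoms. So if optimal proof systems do not exist and (H) holds, there is no counterpart in P of the role that existentially quantified formulas play in NP.

Several questions remain open. We do not know whether (H) can be removed from Theorem \ref{t-main}. Our test relies on non-negative weights and exact supports, so it says nothing about languages for signed functions or about approximation in total variation distance. Finally, with respect to unrestricted model-equivalent reductions a strongest counting system always exists, but we do not know whether a strongest tractable system does.

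\end{document}
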